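# The Exact Price of Forgetting in Hungarian Averaging for Streaming $K$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hungarian Initialization of Bidaurrazaga, Pérez and Capó matches the centroids of each new batch to the stored centroids and averages the pairs, discounting the past by a factor $\rho\in(0,1)$. We determine the worst case of repeating this update on independent, identically distributed batches, each summarized by $K$ clusters of equal size. At every time, its expected matching error is at most
$$\Lambda(\rho)=\frac{2}{(1-\rho)^2(1+\rho)}$$
times the optimum. For every $\rho$, no smaller factor holds for all $K$ and all dimensions. The lower bound also holds for the ordinary $K$-means error, and for the complete algorithm that runs Lloyd's method on the discounted history after each update. We give a version for a finite memory as well. Four centroids in three dimensions already force a factor $\Omega(H/\log H)$, where $H=1/(1-\rho)$, after polynomially many batches. The examples contain no concept drift, although the points within a batch are dependent.

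## I. Introduction

A clustering algorithm that follows an evolving stream has to forget. The usual account of forgetting is a trade-off: a short memory reacts quickly to change, and a long memory is more accurate while nothing changes. We show that the second half of this account can fail when centroids are combined by matching and averaging, and we compute by exactly how much.

### A. $K$-means Problem

The $K$-means error of centroids $M=(m_1,\dots,m_K)$ on a finite set $B\subset\mathbb R^d$ is
$$E(B,M)=\frac1{|B|}\sum_{x\in B}\min_k\|x-m_k\|^2 .$$

*a) $K$-means Algorithm:* Lloyd's algorithm [2] assigns each point to its nearest centroid, moves each centroid to the mean of its points, and repeats until nothing changes.

*b) $K$-means Initialization:* A fixed point of Lloyd's algorithm can be arbitrarily worse than the optimum [4]. Guarantees therefore come from the initialization, as with $K$-means++ [3].

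### B. Streaming Data

Bidaurrazaga, Pérez and Capó [1] give weight $\rho^k$ to the batch of age $k$. Their forgetful algorithm, FS$K$M, runs an initialization and then weighted Lloyd's algorithm whenever a batch arrives. They report their best converged surrogate errors for the Hungarian Initialization (HI), which pairs old and new centroids by a linear assignment [5] and averages each pair. Their Theorems 2 and 3 justify a single update by an upper bound on the error. They do not compare a sequence of updates with an optimal solution.

For clusters of equal size, the same recursion appears in optimal transport. It is the greedy barycenter algorithm of von Lindheim [6], whose approximation bounds depend on the number of inputs. It is also stochastic gradient descent for Wasserstein barycenters. For absolutely continuous measures, Backhoff-Veraguas et al. [7, Prop. 3.2] show that a step of size $\eta$ multiplies the expected objective by at most $1+\eta^2$. This keeps the objective bounded for square-summable steps. With forgetting, the steps tend to $1-\rho$, and the resulting bound grows exponentially with time.

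The sharper error bounds that we know of need more structure: a unique critical point [7], Gaussian inputs [8], or, for fixed steps on manifolds, a form of geodesic convexity [9]. Suboptimal critical points are known to exist [10], [7, Example 2.2]. This alone does not tell us how bad a point can attract and hold an iteration that starts from a sample and whose noise never vanishes.

### C. Contributions

We prove three results for independent, identically distributed batches.

1. When every batch is summarized by clusters of equal size, iterating HI without Lloyd's step gives expected matching error at most $\Lambda(\rho)$ times the optimum, uniformly in time, $K$ and $d$. After a concept drift, the same bound holds in the limit.
2. This factor is exact for every $\rho\in(0,1)$ when $K$ and $d$ are unrestricted. The lower bound applies to the complete FS$K$M algorithm with HI, with an explicit correction when its memory is finite.
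3. For large $H=1/(1-\rho)$ and $3\le d\le H/\ln H$, a factor $\Omega(Hd/\ln H)$ occurs with $K=2^{d-1}$ centroids after $O(H^7)$ batches, if no batch is discarded.

Section II defines the problem and states the upper bound. Section III states the lower bounds, and Section IV discusses the choice of $\rho$. Appendix A constructs the streams, and Appendix B contains the proofs.

## II. Hungarian Averaging Problem

We index the batches $B_1,B_2,\dots$ by arrival time. Each has $N$ points and is summarized by the means $X_t\in(\mathbb R^d)^K$ of $K$ clusters of $N/K$ points each. For such tuples, write
$$\|X\|^2=\frac1K\sum_{k=1}^K\|x_k\|^2,\qquad D(M,X)=\min_\pi\|\pi M-X\|,$$
where $\pi$ permutes the $K$ entries.

**Definition 1.** A stream is *stationary* if its batches, together with their summaries, are independent copies of a pair $(B,X)$ with $\mathbb E\|X\|^2<\infty$. The *matching error* and its optimum are
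$$F(M)=\mathbb E\,D^2(M,X),\qquad F_*=\min_M F(M).$$
The *population $K$-means error* is $\mathcal E(M)=\mathbb E\,E(B,M)$.

The minimum exists because $F$ is continuous and coercive. The matching error expresses the one-to-one assumption behind HI. If each cluster of a batch must go to a different centroid of $M$, the least mean squared error is $D^2(M,X)$ plus the within-cluster error, which does not depend on $M$. When $N=K$, we have $\mathcal E\le F$, so $\min\mathcal E\le F_*$.

### A. The Recursion

Let $T$ be the number of stored batches, called $T_{max}$ in [1]. We take $T=\infty$ unless stated otherwise. The normalized weights at time $t$ are
$$\eta_t=\Big(\sum_{0\le k<\min(t,T)}\rho^k\Big)^{-1},\qquad w_{t,s}=\eta_t\rho^{t-s}\quad(0\le t-s<\min(t,T)).$$
The surrogate error of [1] is $E_\rho(M)=\sum_s w_{t,s}E(B_s,M)$.

HI charges $\frac{w^*w^0}{w^*+w^0}\|c^*-c^0\|^2$ for pairing an old centroid $c^*$ of weight $w^*$ with a new centroid $c^0$ of weight $w^0$. It replaces each pair of the cheapest matching by its weighted mean. With clusters of equal size, the prefactor is the same for all pairs, and repeating HI gives the following algorithm.

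> **Algorithm 1: Hungarian Averaging (HA)**
>
> 1. Set $M_1=Y_1=X_1$.
> 2. For $t\ge2$, let $Y_t$ be a permutation of $X_t$ nearest to $M_{t-1}$, with ties broken by any measurable rule.
> 3. Set $M_t=(1-\eta_t)M_{t-1}+\eta_tY_t$.

Thus $M_t=\sum_s w_{t,s}Y_s$. The cost of the matchings made so far is
$$V_t=\sum_s w_{t,s}\|Y_s-M_t\|^2 .$$
Adding the weighted within-cluster errors to $V_t$ gives an upper bound on $E_\rho(M_t)$. In particular, $E_\rho(M_t)\le V_t$ when $N=K$.

### B. An Upper Bound

**Theorem 1.** *Let $\rho\in(0,1)$. On every stationary stream with clusters of equal size, HA satisfies*
$$\mathbb E\,F(M_t)\le\Lambda(\rho)F_*,\qquad \mathbb E\,V_t\le\rho\,\Lambda(\rho)F_*\qquad\text{for all }t\ge1 .$$
*If the stream is preceded by finitely many arbitrary fixed summaries, both bounds hold for the limit superior as $t\to\infty$.*

The triangle inequality alone gives the factor $2/(1-\rho)^2$. The exact factor comes from running two independent copies of the algorithm. The noise of a new batch can correlate only with the part of the matching residual that both copies share. The copies must stay some distance apart, which limits that part.

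## III. Lower Bounds for Streaming Lloyd's Algorithm

By FS$K$M-HI we mean the complete algorithm of [1]. It keeps the last $T$ batches, summarizes the new one by $K$-means++, applies HI, and runs weighted Lloyd's algorithm to convergence. We again call its output $M_t$.

In our examples each batch has exactly $K$ distinct points, so $K$-means++ returns the batch itself. Almost surely, no matching or assignment step has a tie.

### A. The Exact Factor

**Theorem 2.** *Let $\rho,\delta\in(0,1)$. Consider either HA, with $T=\infty$, or FS$K$M-HI, with $T\in\{2,3,\dots,\infty\}$. Put*
$$S_1=\sum_{0\le k<T}\rho^k,\qquad S_2=\sum_{0\le k<T}\rho^{2k}.$$
*There are integers $d,t_0$ and a stationary stream in $[-1,1]^d$, with $N=K=2^{d-1}$ and $F_*>0$, such that for each $t\ge t_0$, with probability at least $1-\delta$,*
$$F(M_t)=\mathcal E(M_t)\ge(1-\delta)(S_1^2+S_2)F_*,\qquad E_\rho(M_t)\ge(1-\delta)(S_1^2-S_2)F_* .$$

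For $T=\infty$ we have $S_1^2+S_2=\Lambda(\rho)$ and $S_1^2-S_2=\rho\Lambda(\rho)$. Theorems 1 and 2 therefore meet.

**Corollary 1.** *For HA and every $\rho\in(0,1)$,*
$$\sup\frac{\mathbb E\,F(M_t)}{F_*}=\frac{2}{(1-\rho)^2(1+\rho)},\qquad \sup\frac{\mathbb E\,V_t}{F_*}=\frac{2\rho}{(1-\rho)^2(1+\rho)} .$$
*The suprema range over all $t,K,d$ and all stationary streams with clusters of equal size and $F_*>0$.*

In the example, almost all data lie near the odd vertices of a cube. A batch displaces each odd vertex by $\varepsilon$ along an edge, with the same randomly chosen coordinate for all of them. Suppose the centroids are near the even vertices. Then the displacement decides the matching, and successive batches pull each centroid along different edges. A single pull has length about $(2-\varepsilon)/S_1$. If this is less than $\varepsilon$, the next displacement overrides it, and the centroids remain far from the data. Rare exceptional batches bring the centroids into this state. In high dimension, leaving it is rarer still.

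### B. Few Centroids and Short Streams

The values of $K$ and $t_0$ in Theorem 2 are very large. The growth of the error with the memory does not depend on that.

**Theorem 3.** *There are absolute constants $c,H_0>0$ with the following property. Let $H=1/(1-\rho)\ge H_0$, and let $d$ be an integer with $3\le d\le H/\ln H$. There is a stationary stream in $\mathbb R^d$, with $N=K=2^{d-1}$ and $F_*>0$, on which HA and FS$K$M-HI with $T=\infty$ each satisfy*
$$\Pr\Big[\mathcal E(M_t)\ge c\,\frac{Hd}{\ln H}\,F_*\Big]\ge\frac1{10}\qquad\text{for all }t\ge3H^7 .$$

Taking $d=3$ gives the factor $\Omega(H/\ln H)$ with four centroids. Taking $d=\lfloor H/\ln H\rfloor$ comes within a factor $O(\ln^2H)$ of Theorem 1.

## IV. Choice of the Forgetting Parameter

Table I evaluates Corollary 1. Its first three values of $\rho$ are used in the experiments of [1], and the next two in their illustration of the surrogate error.

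**Table I.** Exact worst-case factor of HA.

| $\rho$ | 0.347 | 0.398 | 0.457 | 0.676 | 0.822 | 0.95 |
|---|---|---|---|---|---|---|
| $\Lambda(\rho)$ | 3.48 | 3.95 | 4.66 | 11.4 | 34.6 | 410 |

The experimental settings thus give HA a factor below five. However, $\Lambda$ is increasing and tends to $2$ as $\rho\to0$. The factor $2$ is already achieved by outputting the newest summary, by inequality (2) below. So no positive $\rho$ improves on discarding the past in the worst case.

Theorem 1 of [1] shows that, long after a drift, a larger $\rho$ reduces the fluctuations of the surrogate error at a fixed centroid. Our results concern centroids computed from the stream. For these, smaller fluctuations also allow worse states to persist.

## V. Conclusions

We have found the exact worst-case factor of Hungarian averaging with exponential forgetting, for stationary streams with clusters of equal size. It is quadratic in the length of the memory, and adding Lloyd's algorithm does not lower it.

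We have not proved an upper bound for the algorithm with Lloyd's step, which can make the cluster weights unequal. Two further questions remain open: the correct order for fixed $K$, and the worst case when the points within each batch are independent.

## Appendix A: Streaming Data on the Cube

### A. Orbits

Let $G$ be the group that changes the signs of an even number of coordinates of $\mathbb R^d$. It has $K=2^{d-1}$ elements. All batches and centroid sets will be orbits $Gx$ of vectors without zero coordinates. Representing a quotient distance by transport between orbits is a known device; see Khot and Naor [11].

A *lift of $x$ at $m$* is a point of $Gx$ nearest to $m$. It maximizes the inner product with $m$. If the numbers $|m_jx_j|$ are positive and distinct, the lift is therefore unique:

- If $\prod_jm_jx_j>0$, it has the signs of $m$.
- Otherwise, its sign differs from that of $m$ only in the coordinate with the smallest $|m_jx_j|$.

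Suppose that $y$ is the unique lift of $x$ at $m$. For distinct $g,g'\in G$,
$$\|gy-g'm\|=\|g'gy-m\|>\|y-m\|=\|gy-gm\| .$$
So the nearest-centroid assignment from $Gx$ to $Gm$ is the bijection $gy\mapsto gm$. It is also the unique optimal matching, and
$$E(Gx,Gm)=D^2(Gm,Gx)=\|y-m\|^2 .$$

As long as lifts are unique, every cluster receives one point of each batch, the weights stay equal, and the centroids remain an orbit. Both algorithms then reduce to operations on one representative $m$:

- HI replaces $m$ by $(1-\eta_t)m+\eta_ty$, where $y$ is the lift of the new batch at $m$.
- A Lloyd iteration replaces $m$ by the weighted mean of the lifts at $m$ of all stored batches.

### B. The Stream

The parameters are $0<\tau<\varepsilon$ with $\varepsilon+\tau<1$, a probability $\kappa\in(0,1)$, and $\beta\ge1$. Write $a=2-\varepsilon$, let $\mathbf 1$ be the all-ones vector, and let $e_i$ be the coordinate vectors.

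For each batch, independently draw a uniform *type* $i\in\{1,\dots,d\}$ and a uniform $\xi\in[0,\tau]^d$. The batch is $Gx$, chosen by an independent coin as follows.

- With probability $1-\kappa$ it is *ordinary*: $x_i=-(1-\varepsilon-\xi_i)$, and $x_j=1-\xi_j$ for $j\ne i$.
- With probability $\kappa$ it is *exceptional*: $x=\beta\mathbf 1$.

An ordinary vector lies in $[-1,1]^d$ and is within $\tau$ of $\mathbf 1-ae_i$ in each coordinate. The batch is not deterministic, so $F_*>0$. The odd vertices of the cube form one orbit, which contains every $\mathbf 1-2e_i$. Using them as centroids gives
$$F_*\le(\varepsilon+\tau)^2+d\tau^2+\kappa\big[(\beta+1)^2+(d-1)(\beta-1)^2\big].\tag{1}$$

**Lemma 1.** *Almost surely, no representative $m$ produced by either algorithm has a zero coordinate, and every batch has a unique lift at every such $m$.*

*Proof.* We argue by induction on the operations. Each $m$ is a convex combination of sign-changed batch vectors, with deterministic coefficients and each batch occurring at most once. Condition on the types and coins, and fix one of the countably many choices of combination, signs and batch vector $x$.

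Suppose that $x$ is ordinary or that $m$ involves an ordinary batch. If $m$ involves only exceptional batches, then $m\in G(\beta\mathbf 1)$, since identical batches receive identical lifts in a Lloyd iteration and HI leaves $m$ unchanged when $m\in Gx$. In either case $m_jx_j$ is a nonconstant polynomial in the $j$-th coordinates of the noise vectors. These products are independent over $j$ and have no atoms. Their absolute values are thus almost surely positive and distinct.

In the remaining case, both $m$ and $x$ lie in $G(\beta\mathbf 1)$, and the unique lift is $m$. ∎

In particular, $F(M_t)=\mathcal E(M_t)$ almost surely.

### C. The Trap

Define
$$\mathcal T=\Big\{m\in(0,\infty)^d:\ (1-\varepsilon)\max_jm_j<(1-\tau)\min_jm_j\Big\}.$$

**Lemma 2.** *If $m\in\mathcal T$, every batch vector $x$ is its own unique lift at $m$.*

*Proof.* An exceptional vector has the signs of $m$. For an ordinary vector of type $i$, we have $\prod_jm_jx_j<0$. For every $j\neq i$,
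$$|m_ix_i|\le(1-\varepsilon)m_i<(1-\tau)m_j\le|m_jx_j| .$$
The lift is therefore negative in coordinate $i$ only, so it equals $x$. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Let $Z$ minimize $F$, and let $X^\circ$ be a measurably chosen permutation of $X$ nearest to $Z$. Then $\mathbb E\|X^\circ-Z\|^2=F_*$. Also $\mathbb EX^\circ=Z$, because
$$F_*\le F(\mathbb EX^\circ)\le\mathbb E\|X^\circ-\mathbb EX^\circ\|^2=F_*-\|\mathbb EX^\circ-Z\|^2 .$$
For any $M$ and $\pi$, it follows that $F(M)\le\mathbb E\|\pi M-X^\circ\|^2=\|\pi M-Z\|^2+F_*$. This gives the known inequality (compare [6, Prop. 2.7])
$$F(M)\le F_*+D^2(M,Z).\tag{2}$$

Put $R_t=\mathbb EF(M_t)$ and $\rho_t=1-\eta_t$. The sequence $\rho_t$ increases from $\rho_1=0$ to the limit $\rho$. We derive three relations.

*The cost of the matchings.* The variance decomposition of a mixture gives
$$V_{t+1}=\rho_{t+1}V_t+\rho_{t+1}\eta_{t+1}D^2(M_t,X_{t+1}).$$
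Since $X_{t+1}$ is independent of $M_t$,
$$\mathbb EV_{t+1}=\rho_{t+1}\big(\mathbb EV_t+\eta_{t+1}R_t\big).\tag{3}$$

*One update.* Write $X=X_{t+1}$. Relabel the matching made by the algorithm with a permutation $\pi$ such that $\pi Y_{t+1}=X^\circ$. Define
$$U=\pi M_t-X^\circ,\qquad \bar U=\mathbb E[U\mid X],\qquad b_t^2=\mathbb E\|\bar U\|^2 .$$
Then $\mathbb E\|U\|^2=R_t$ and $\pi M_{t+1}=X^\circ+\rho_{t+1}U$. By (2) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
R_{t+1}&\le F_*+\mathbb E\|X^\circ-Z+\rho_{t+1}U\|^2\\
&=2F_*+\rho_{t+1}^2R_t+2\rho_{t+1}\mathbb E\langle X^\circ-Z,\bar U\rangle\\
&\le2F_*+\rho^2R_t+2\rho\,b_t\sqrt{F_*}.
\end{aligned}\tag{4}$$

*Two independent runs.* Run HA on an independent copy of the first $t$ batches, obtaining $\tilde M_t$. Give it the same next summary $X$, and define $\tilde U$ as above. Conditionally on $X$, the vectors $U$ and $\tilde U$ are independent and identically distributed. Their difference is a permutation of $M_t$ minus a permutation of $\tilde M_t$. Hence
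$$\mathbb ED^2(M_t,\tilde M_t)\le\mathbb E\|U-\tilde U\|^2=2(R_t-b_t^2).$$

Let $\sigma$ align $\tilde M_t$ optimally with $M_t$. As $M_t$ is the weighted mean of the $Y_s$,
$$\sum_sw_{t,s}D^2(\tilde M_t,X_s)\le\sum_sw_{t,s}\|\sigma\tilde M_t-Y_s\|^2=D^2(\tilde M_t,M_t)+V_t.\tag{5}$$
Every $X_s$ is independent of $\tilde M_t$, so the left side has expectation $R_t$. Thus $R_t\le2(R_t-b_t^2)+\mathbb EV_t$, that is,
$$2b_t^2\le R_t+\mathbb EV_t.\tag{6}$$

*Induction.* Write $\Lambda=\Lambda(\rho)$. We show that $R_t\le\Lambda F_*$ and $\mathbb EV_t\le\rho_t\Lambda F_*$. For $t=1$, we have $V_1=0$, and (2) gives $R_1\le2F_*\le\Lambda F_*$.

Assume both bounds at time $t$. Since $\rho_t+\eta_{t+1}\le1$, relation (3) gives $\mathbb EV_{t+1}\le\rho_{t+1}\Lambda F_*$. Relation (6) gives
$$b_t^2\le\frac{1+\rho}{2}\Lambda F_*=\frac{F_*}{(1-\rho)^2}.$$
Since $(1-\rho^2)\Lambda=2/(1-\rho)$, relation (4) now gives
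$$R_{t+1}\le\Big(2+\rho^2\Lambda+\frac{2\rho}{1-\rho}\Big)F_*=\Lambda F_* .$$

*After a drift.* Give both runs the same fixed prefix. Relations (3) and (4) hold once the prefix has ended. As $b_t^2\le R_t$, relation (4) implies $\sqrt{R_{t+1}}\le\rho\sqrt{R_t}+2\sqrt{F_*}$. So $R=\limsup R_t$ is finite, and (3) gives $\limsup\mathbb EV_t\le\rho R$.

Drop the prefix from the left side of (5). Its weight tends to zero, so (6) holds up to an additive $o(1)$. Hence $\limsup b_t\le b$, where $b^2=(1+\rho)R/2$. Taking the limit superior in (4) yields $(1-\rho)b^2\le F_*+\rho b\sqrt{F_*}$, or
$$\big((1-\rho)b-\sqrt{F_*}\big)\big(b+\sqrt{F_*}\big)\le0 .$$
Therefore $b\le\sqrt{F_*}/(1-\rho)$, which says that $R\le\Lambda F_*$. ∎

### Proof of Theorem 2

Let $\eta=1/S_1<1$. Summing geometric series shows that, for every integer $q\ge1$, the batches of age at least $q$ have total weight at most $\rho^q$. Likewise, $\eta\le\eta_s\le\eta/(1-\rho^q)$ for $s\ge q$.

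Use the stream of Appendix A with $\beta=1$. The number $\varepsilon_0=2\eta/(1+\eta)<1$ solves $(2-\varepsilon_0)\eta=\varepsilon_0$. Fix $\varepsilon\in(\varepsilon_0,1)$, so that $a\eta<\varepsilon$. We choose the remaining parameters in this order:

1. an integer $q$, large;
2. $\kappa$, with $q\kappa$ small;
3. an integer $n\ge q$, with $(1-\kappa^q)^{\lfloor n/q\rfloor}$ small;
4. $d$, with $n^2/d$ small;
5. $\tau$, with $d\tau^2$ small.

Below, $o(1)$ denotes a quantity that these choices make arbitrarily small, uniformly in $t$. By (1), $F_*\le\varepsilon^2+o(1)$.

*A likely event.* Fix $t\ge t_0=n+q$. Let $\mathcal A$ be the event that:

- a run of $q$ exceptional batches ends at some time $t_1\in[t-n,t-q]$;
- the types drawn at the times in $(t-n,t]$ are distinct;
- the last $q$ batches are ordinary.

Considering disjoint blocks of length $q$ for the first condition gives
$$\Pr[\mathcal A^c]\le(1-\kappa^q)^{\lfloor n/q\rfloor}+n^2/d+q\kappa=o(1).$$
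Assume $\mathcal A$ from now on.

*Entering the trap.* In the output at time $t_1$, all stored batches of the run have the same lift. For FS$K$M-HI, this holds because a Lloyd iteration computes all lifts at the same vector. For HA, it holds because moving $m$ towards its unique nearest point of $G\mathbf 1$ leaves that point uniquely nearest. Choose the representative of the centroids so that this common lift is $\mathbf 1$.

*Staying in the trap.* We claim that the output at time $t_1$, and every vector produced after it up to time $t$, lies in $\mathcal T$. This includes the outputs of HI and the intermediate Lloyd iterates.

Let $m$ be one of these vectors, and assume the claim for the earlier ones. Then $m$ is a convex combination of lifts. By Lemma 2 and the preceding paragraph, each batch from the start of the run onwards enters through its own vector $x$. The batches before the run have total coefficient at most $\rho^q$. No single coefficient exceeds $\eta/(1-\rho^q)$, and no type occurs twice after the run. All lifts lie in $[-1,1]^d$, so for every $j$,
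$$1\ge m_j\ge1-\tau-\frac{a\eta}{1-\rho^q}-2\rho^q=1-a\eta-o(1).$$
Since $a\eta<\varepsilon$, this places $m$ in $\mathcal T$ and proves the claim.

*The errors.* Let $m$ be the output at time $t$. Put $p=\min(q,T)$. For $0\le k<p$, let $\omega_k=\eta\rho^k$, and let $i_k$ be the type of batch $t-k$. Then
$$\Big\|m-\mathbf 1+a\sum_{k<p}\omega_ke_{i_k}\Big\|_\infty=O(\tau+\rho^q).$$
On any $q+1$ coordinates, this discrepancy has Euclidean norm $o(1)$. Also $\sum_k\omega_k=1-o(1)$ and $\sum_k\omega_k^2=\eta^2S_2-o(1)$.

With probability at least $1-\kappa-q/d$, a fresh batch is ordinary and has a type $i$ different from every $i_k$. Its vector is its own lift, by Lemma 2. Keeping only the coordinates $i,i_0,\dots,i_{p-1}$ gives
$$\mathcal E(M_t)\ge a^2\Big(1+\sum_k\omega_k^2\Big)-o(1)=a^2\eta^2(S_1^2+S_2)-o(1).$$

The stored batch of age $k<p$ is also its own lift. Keeping the coordinates $i_0,\dots,i_{p-1}$ gives
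$$E(B_{t-k},M_t)\ge a^2\Big(1-2\omega_k+\sum_l\omega_l^2\Big)-o(1).$$
Its weight is at least $\omega_k$. Summing over $k$, we obtain
$$E_\rho(M_t)\ge a^2(1-\eta^2S_2)-o(1)=a^2\eta^2(S_1^2-S_2)-o(1).$$

Finally, $a\eta/\varepsilon\to1$ as $\varepsilon\downarrow\varepsilon_0$, and $S_1^2>S_2$ because $T\ge2$. Take $\varepsilon$ close enough to $\varepsilon_0$, and then make the $o(1)$ terms small enough. Comparing with $F_*\le\varepsilon^2+o(1)$ proves both bounds. ∎

### Proof of Theorem 3

Here one large exceptional batch replaces the run. Use the stream of Appendix A with
$$\Delta=30\sqrt{\frac{\ln H}{Hd}},\qquad \varepsilon=100\Delta,\qquad \tau=\frac\Delta d,\qquad \beta=H^2,\qquad n=\lceil H^7\rceil,\qquad \kappa=\frac1n .$$
As $d\le H/\ln H$, we have $\Delta\ge30(\ln H)/H$. For $H_0$ large enough,
$$\varepsilon\le\tfrac14,\qquad \beta\rho^n\le\Delta,\qquad 2/H\le\varepsilon/5,$$
and (1) gives $F_*\le2\varepsilon^2$.

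*An event of constant probability.* Fix $t\ge3H^7\ge2n$. For $s\in(t-n,t]$, we have $1/H\le\eta_s\le2/H$. Let $W_j(s)$ be the total weight at time $s$ of the batches of type $j$, ordinary or not. It has mean $1/d$ and variance at most $v=2/(Hd)$, and it is a sum of independent terms in $[0,2/H]$. Bernstein's inequality [12] gives
$$\Pr\big[|W_j(s)-1/d|>\Delta\big]\le2\exp\Big(-\frac{\Delta^2}{2v+4\Delta/(3H)}\Big)\le2H^{-11}.$$
The last step uses that the fraction is at least $\min(\Delta^2Hd/8,\ 3\Delta H/8)\ge11\ln H$.

Let $\mathcal A$ be the event that:

- $|W_j(s)-1/d|\le\Delta$ for all $j$ and all $s\in(t-n,t]$;
- exactly one batch in $(t-2n,t]$ is exceptional, and its time $t_1$ lies in $(t-n,t]$.

For large $H_0$,
$$\Pr[\mathcal A]\ge(1-1/n)^{2n-1}-2ndH^{-11}\ge\tfrac1{10}.$$

*Entering and staying in the trap.* Assume $\mathcal A$. Choose the representative of the centroids so that the lift used by HI at time $t_1$ is $\beta\mathbf 1$. We claim that every vector produced from that step up to time $t$ lies in $\mathcal T$.

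Let $m$ be produced at time $s$, and assume the claim for the earlier vectors. Since $T=\infty$, we have $m=\sum_uw_{s,u}y_u$ with $y_u\in Gx_u$, where $x_u$ is the vector of batch $u$. By Lemma 2 and the choice of representative, $y_u=x_u$ for $u\ge t_1$. Put $\lambda=\beta w_{s,t_1}\ge H\rho^{s-t_1}$.

Compare $m$ with $\lambda\mathbf 1+\sum_uw_{s,u}(\mathbf 1-ae_{i_u})$, where $i_u$ is the type of batch $u$. In each coordinate, the difference has three sources:

- The batches after $t_1$ contribute at most $\tau$.
- The batches up to $t_1$ contribute at most $2$ per unit of weight, hence at most $2\rho^{s-t_1}\le2\lambda/H$.
- Exceptional batches before $t_1$ have age at least $n$, and contribute at most a further $\beta\rho^n$.

Set $\mu=\lambda+1-a/d$. Since $d\ge3$, we have $\mu\ge\lambda+1/3$. For every $j$,
$$|m_j-\mu|\le2\Delta+\tau+\frac{2\lambda}{H}+\beta\rho^n\le\frac{\varepsilon}{25}+\frac{\varepsilon\lambda}{5}<\frac{\varepsilon\mu}{4}.$$
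As $\tau\le\varepsilon/2$, we have $(1-\varepsilon)(1+\varepsilon/4)<(1-\tau)(1-\varepsilon/4)$. Therefore $m\in\mathcal T$, which proves the claim.

*The error.* At time $t$, a fresh ordinary vector of type $i$ is its own lift. It satisfies $x_i\le-1/2$, while $m_i>0$. Hence, on $\mathcal A$,
$$\mathcal E(M_t)\ge\frac{1-\kappa}{4}\ge\frac18\ge\frac{F_*}{16\varepsilon^2}=\frac{1}{16\cdot3000^2}\cdot\frac{Hd}{\ln H}\,F_* .\qquad∎$$
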